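\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof and a correction of the Lyapunov small-gain theorem for networks of not necessarily ISS hybrid systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the small-gain estimates of Mironchenko, Yang and Liberzon for networks of $n\ge2$ hybrid subsystems that need not be input-to-state stable (ISS). The proof compares sublevel sets and uses no rule of nonsmooth calculus. Their theorem also asserts that, for every smooth $\Omega$-path, the flow rate can be chosen to tend to zero at zero. We show that this one assertion is false, find the exact condition on the path and the subsystem rates that guarantees it, and show that reparametrizing the path always restores it. We also derive the existence of a smooth $\Omega$-path from the small-gain condition by a short induction.
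\end{abstract}

\section{Introduction}\label{sec:intro}

Small-gain theorems turn estimates for the parts of a network into an estimate for the whole. In the framework of input-to-state stability (ISS) \cite{Sontag}, such theorems were obtained for two subsystems in \cite{JTP,JMW} and for $n$ subsystems in \cite{DRW07,DRW10}; see \cite{JiangLiu} for a recent survey. The Lyapunov versions rescale the Lyapunov functions $V_i$ of the subsystems along a curve $\sigma$, called an $\Omega$-path, and form $V=\max_i\sigma_i^{-1}\circ V_i$.

For hybrid systems \cite{GST,CaiTeel} with ISS subsystems, this construction appears in \cite{DK13,LNT}. If flows or jumps are destabilizing, one uses \emph{candidate} ISS Lyapunov functions, which may grow along solutions, together with restrictions on the frequency of jumps \cite{HLT,DM13b}. Mironchenko, Yang and Liberzon \cite[Theorem~2]{MYL} brought these results together. Their main theorem states that if the $V_i$ are candidate ISS Lyapunov functions and $\sigma$ is a smooth $\Omega$-path, then $V$ is a candidate ISS Lyapunov function as well.

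Most of the work in proving such results goes into the flow estimate. The shortest earlier proofs known to us differentiate the formula for $V$, which takes a rule for maxima and a chain rule. These rules are imported from Clarke's calculus in \cite{DRW10,DK13}, while \cite{DM13a,MYL} work with Dini derivatives. In particular, \cite{MYL} divides the state space into regions where one index dominates and treats their common boundaries separately. The existence of $\sigma$ is a further ingredient. It is obtained in \cite{DRW10} with the help of the Knaster--Kuratowski--Mazurkiewicz theorem. Alternatively, one starts from the explicit formula in \cite{KJ}, after which strictness and smoothness remain to be arranged.

In this paper, we do not differentiate the formula for $V$. A sublevel set of $V$ is a product of sublevel sets of the $V_i$, so it suffices to check, one factor at a time, that a jump or a short step along the flow lands in the right product. Section~\ref{sec:pre} fixes the framework. In Section~\ref{sec:smg}, we prove in this way all the estimates of \cite[Theorem~2]{MYL}, with the same hypotheses, gain and rates.

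The printed theorem contains one more assertion, and that assertion is false: the flow rate cannot always be chosen continuous and vanishing at zero. It can be so chosen under condition \eqref{eq:zero} below. In Section~\ref{sec:path}, we show that every smooth $\Omega$-path satisfies \eqref{eq:zero} after a reparametrization, construct a smooth $\Omega$-path from the small-gain condition, and give an example showing that \eqref{eq:zero} cannot be weakened. Thus the hypotheses of \cite{MYL} always yield a candidate ISS Lyapunov function of the stated form, with the same sublevel sets as $V$. Section~\ref{sec:sum} concludes. None of our proofs relies on a result from the small-gain literature.

\section{Framework and candidate ISS Lyapunov functions}\label{sec:pre}

We use the setting of \cite{MYL}. Write $\R_+:=[0,\infty)$, and let $|x|_\A$ be the Euclidean distance from $x$ to a set $\A$. The class $\K$ consists of the continuous, strictly increasing functions $\R_+\to\R_+$ that vanish at zero, and $\Kinf$ of its unbounded members. Inequalities between vectors are componentwise. Strict inequalities between functions on $\R_+$, and smoothness of such functions, refer to $(0,\infty)$. The Dini derivative is
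\[
 \dot V(x;y):=\limsup_{h\searrow0}\frac{V(x+hy)-V(x)}{h}.
\]
Here and below, $h$ is restricted to values for which $x+hy$ lies in the domain of $V$, and $\sup\emptyset=-\infty$.

A hybrid system with state $x\in\cX\subset\R^N$ and input $u\in\cU\subset\R^M$ has the form
\begin{equation}\label{eq:sys}
 \dot x\in F(x,u),\quad (x,u)\in\cC;\qquad\qquad x^+\in G(x,u),\quad (x,u)\in\cD,
\end{equation}
where $\cC,\cD\subset\cX\times\cU$, $F:\cC\rightrightarrows\R^N$ and $G:\cD\rightrightarrows\cX$. Let $\A\subset\cX$ be nonempty and compact.

\begin{definition}[{\cite[Definition~2]{MYL}}]\label{def:lya}
A function $V:\cX\to\R_+$, locally Lipschitz outside $\A$, is a \emph{candidate ISS Lyapunov function w.r.t.\ $\A$} if there are $\psi_1,\psi_2\in\Kinf$, $\chi,\alpha\in\K$ and a continuous $\varphi:\R_+\to\R$ with $\varphi(0)=0$ such that
\begin{enumerate}
\item for all $x\in\cX$,
\begin{equation}\label{eq:bnd}
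 \psi_1(|x|_\A)\le V(x)\le\psi_2(|x|_\A);
\end{equation}
\item if $(x,u)\in\cC$, $x\notin\A$ and $V(x)\ge\chi(|u|)$, then $\dot V(x;y)\le-\varphi(V(x))$ for all $y\in F(x,u)$;
\item if $(x,u)\in\cD$ and $V(x)\ge\chi(|u|)$, then $V(y)\le\alpha(V(x))$ for all $y\in G(x,u)$.
\end{enumerate}
\end{definition}

We call $\varphi$ and $\alpha$ the flow and jump \emph{rates}. Neither $\varphi>0$ nor $\alpha<\id$ is required. Note that item~2 evaluates $\varphi$ only at positive arguments.

\section{Interconnections and the small-gain theorem}\label{sec:smg}

Let \eqref{eq:sys} be an interconnection of $n$ subsystems, so that $\cX=\cX_1\times\dots\times\cX_n$, $F=F_1\times\dots\times F_n$ and $G=G_1\times\dots\times G_n$. Let $\A=\A_1\times\dots\times\A_n$ with $\A_i\subset\cX_i$. The hypothesis on the subsystems is that of \cite[Remark~6]{MYL}: a function $V_i:\cX_i\to\R_+$ is a \emph{candidate ISS Lyapunov function for the $i$-th subsystem} if it is locally Lipschitz outside $\A_i$ and the following hold.
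\begin{enumerate}
\item There are $\psi_{i1},\psi_{i2}\in\Kinf$ such that, for all $x_i\in\cX_i$,
\begin{equation}\label{eq:sub-bnd}
 \psi_{i1}(|x_i|_{\A_i})\le V_i(x_i)\le\psi_{i2}(|x_i|_{\A_i}).
\end{equation}
\item There are gains $\chi_i\in\K$, $\chi_{ij}\in\K$ for $j\ne i$, $\chi_{ii}\equiv0$, and a continuous $\varphi_i:\R_+\to\R$ with $\varphi_i(0)=0$ such that, for $(x,u)\in\cC$, $x_i\notin\A_i$ and $y_i\in F_i(x,u)$,
\begin{equation}\label{eq:sub-flow}
 V_i(x_i)\ge\max\Big\{\max_j\chi_{ij}(V_j(x_j)),\,\chi_i(|u|)\Big\}
 \implies \dot V_i(x_i;y_i)\le-\varphi_i(V_i(x_i)).
\end{equation}
\item There is $\alpha_i\in\K$ such that, for $(x,u)\in\cD$ and $y_i\in G_i(x,u)$,
\begin{equation}\label{eq:sub-jump}
 V_i(y_i)\le\max\Big\{\alpha_i(V_i(x_i)),\,\max_j\chi_{ij}(V_j(x_j)),\,\chi_i(|u|)\Big\}.
\end{equation}
\end{enumerate}
By \eqref{eq:sub-bnd}, $V_i$ vanishes exactly on $\A_i$ and is continuous there too.

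The \emph{gain operator} $\Gamma:\R_+^n\to\R_+^n$ has components $\Gamma(v)_i:=\max_j\chi_{ij}(v_j)$. The \emph{small-gain condition} is
\begin{equation}\label{eq:sgc}
 \Gamma(v)\ge v\implies v=0.
\end{equation}

\begin{definition}\label{def:path}
A \emph{smooth $\Omega$-path} is a tuple $\sigma=(\sigma_1,\dots,\sigma_n)$ of smooth $\Kinf$ functions with $\sigma_i'>0$ and
\begin{equation}\label{eq:path}
 \Gamma(\sigma(r))<\sigma(r)\qquad\text{for all }r>0.
\end{equation}
\end{definition}

In \cite[Definition~3]{MYL}, the inverses $\sigma_i^{-1}$ are required to be locally Lipschitz on $(0,\infty)$, with derivatives locally bounded above and away from zero. For smooth $\sigma_i\in\Kinf$ this is equivalent to $\sigma_i'>0$. Hence Definition~\ref{def:path} describes exactly the paths admitted in \cite[Theorem~2]{MYL}. Given such a path, define as in \cite{MYL}
\begin{gather*}
 \bar\chi:=\max_i\,\sigma_i^{-1}\circ\chi_i,\qquad
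 \bar\alpha:=\max_{i,j}\big\{\sigma_i^{-1}\circ\alpha_i\circ\sigma_i,\ \sigma_i^{-1}\circ\chi_{ij}\circ\sigma_j\big\},\\
 \bar\varphi(r):=\min_i\frac{\varphi_i(\sigma_i(r))}{\sigma_i'(r)},\qquad r>0.
\end{gather*}
Then $\bar\chi,\bar\alpha\in\K$, and $\bar\varphi$ is continuous on $(0,\infty)$.

\begin{theorem}\label{thm:main}
Let $V_1,\dots,V_n$ be candidate ISS Lyapunov functions for the subsystems, and let $\sigma$ be a smooth $\Omega$-path. Then
\begin{equation}\label{eq:V}
 V(x):=\max_i\sigma_i^{-1}(V_i(x_i))
\end{equation}
is locally Lipschitz outside $\A$, satisfies \eqref{eq:bnd} for some $\psi_1,\psi_2\in\Kinf$, and obeys
\begin{align}
 \dot V(x;y)&\le-\bar\varphi(V(x))
 &&\text{if }(x,u)\in\cC,\ x\notin\A,\ V(x)\ge\bar\chi(|u|),\ y\in F(x,u),\label{eq:flow}\\
 V(y)&\le\max\{\bar\alpha(V(x)),\bar\chi(|u|)\}
 &&\text{if }(x,u)\in\cD,\ y\in G(x,u).\label{eq:jump}
\end{align}
It is a candidate ISS Lyapunov function w.r.t.\ $\A$ whenever
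\begin{equation}\label{eq:zero}
 \liminf_{r\searrow0}\bar\varphi(r)\ge0.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:V}, for $z\in\cX$ and $s\ge0$,
\begin{equation}\label{eq:box}
 V(z)\le s\iff V_i(z_i)\le\sigma_i(s)\ \text{ for all }i.
\end{equation}
Fix $x$ and put $r:=V(x)$, so that $V_j(x_j)\le\sigma_j(r)$ for all $j$.

\emph{Jumps.} With $s:=\max\{\bar\alpha(r),\bar\chi(|u|)\}$, each term on the right of \eqref{eq:sub-jump} is at most $\sigma_i(s)$. So \eqref{eq:box} gives \eqref{eq:jump}.

\emph{Flows.} Let $x,u,y$ be as in \eqref{eq:flow}; then $r>0$. Fix $a>-\bar\varphi(r)$. We claim that, for each $i$,
\begin{equation}\label{eq:step}
 V_i(x_i+hy_i)\le\sigma_i(r+ah)\qquad\text{for all small }h>0.
\end{equation}
If $V_i(x_i)<\sigma_i(r)$, this holds by continuity. Otherwise $V_i(x_i)=\sigma_i(r)>0$, and \eqref{eq:sub-flow} applies, because $\chi_{ij}(V_j(x_j))\le\chi_{ij}(\sigma_j(r))\le\sigma_i(r)$ and $\chi_i(|u|)\le\sigma_i(r)$. It yields
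\[
 \dot V_i(x_i;y_i)\le-\varphi_i(\sigma_i(r))<a\,\sigma_i'(r).
\]
Thus the two sides of \eqref{eq:step} agree at $h=0$, and the upper right derivative of the left side is less than the derivative of the right side. The claim follows. By \eqref{eq:box}, $V(x+hy)\le r+ah$ for small $h>0$, so $\dot V(x;y)\le a$. Letting $a\searrow-\bar\varphi(r)$ gives \eqref{eq:flow}.

\emph{Bounds and regularity.} Each $|x_i|_{\A_i}$ is at most $|x|_\A$, and one of them is at least $|x|_\A/\sqrt n$. Hence \eqref{eq:bnd} holds with $\psi_1(s):=\min_i\sigma_i^{-1}(\psi_{i1}(s/\sqrt n))$ and $\psi_2:=\max_i\sigma_i^{-1}\circ\psi_{i2}$. Near a point $x\notin\A$, continuity allows us to drop from \eqref{eq:V} the terms that vanish at $x$. The remaining terms have $x_i\notin\A_i$, so they, and therefore $V$, are Lipschitz near $x$.

Finally, under \eqref{eq:zero} the function $\varphi:=\min\{\bar\varphi,\id\}$ extends continuously by $\varphi(0):=0$. By \eqref{eq:flow} and \eqref{eq:jump}, Definition~\ref{def:lya} holds with this $\varphi$, with $\chi:=2\bar\chi$ and with $\alpha:=\max\{\bar\alpha,\id/2\}$.
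\end{proof}

\begin{remark}
The bounds, the jump estimate, and the observation that \eqref{eq:sub-flow} applies at a maximizing index are in substance those of \cite{DRW10,DK13,MYL}. The simplification lies in \eqref{eq:step}, which moves the level along with the state. This one comparison replaces the partition of the state space, the separate treatment of ties, the rule for differentiating a maximum, and the chain rule for $\sigma_i^{-1}\circ V_i$. The equivalence of definitions in \cite[Lemma~1]{MYL} is not needed either. Viewing sublevel sets as boxes is familiar from max-separable Lyapunov functions for monotone systems \cite{DIRR}, and testing only the faces that the state touches is a classical device for differential inequalities \cite{Walter}.
\end{remark}

\begin{remark}
Condition \eqref{eq:zero} is absent from \cite[Theorem~2]{MYL}, whose proof asserts that $\bar\varphi$ is continuous at zero with value zero. The omission does not affect the applications made there. In \cite[Corollary~3]{MYL} one has $\varphi_i>0$ and $\alpha_i<\id$. Then \eqref{eq:zero} holds, and the proof above gives $\varphi>0$ and $\alpha<\id$. In \cite[Theorem~4 and Section~4.3]{MYL}, the $\varphi_i$ are linear and the $\sigma_i$ are power functions, so $\bar\varphi$ is linear and can itself serve as the flow rate.
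\end{remark}

\section{Modifying and constructing $\Omega$-paths}\label{sec:path}

The proof of Theorem~\ref{thm:main} does not depend on this section. Here we remove condition \eqref{eq:zero} by a change of parameter, and then prove the existence of the path, which \cite{MYL} quotes from the literature.

\subsection{Making the flow rate continuous at zero}

\begin{proposition}\label{prop:repar}
Let $V_i$, $\sigma$ and $V$ be as in Theorem~\ref{thm:main}, without assuming \eqref{eq:zero}. There is $\rho\in\Kinf$, depending only on $\sigma$, such that $\hat\sigma:=\sigma\circ\rho^{-1}$ is a smooth $\Omega$-path satisfying \eqref{eq:zero}. In particular, $\rho\circ V$ is a candidate ISS Lyapunov function w.r.t.\ $\A$.
\end{proposition}

\begin{proof}
Take a smooth $q>0$ on $(0,\infty)$ that equals $(\sum_i1/\sigma_i')^{-1}$ on $(0,1]$ and $1$ on $[2,\infty)$. Since $q\le\sigma_i'$ on $(0,1]$, the integral $\rho(r):=\int_0^rq$ is finite and defines a smooth $\Kinf$ function with $\rho'>0$. So $\hat\sigma$ is a smooth $\Omega$-path, and $\hat\sigma_i'(\rho(r))=\sigma_i'(r)/q(r)\ge1$ for $r\le1$. Hence $\varphi_i(\hat\sigma_i(s))/\hat\sigma_i'(s)\to0$ as $s\searrow0$, which gives \eqref{eq:zero}. Now apply Theorem~\ref{thm:main} to $\hat\sigma$, for which \eqref{eq:V} is $\rho\circ V$.
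\end{proof}

\subsection{Constructing a smooth $\Omega$-path}

The next statement is known; see \cite{DRW10,KJ} and \cite[Section~3]{MYL}. We prove it by removing one index at a time, as in Fourier--Motzkin elimination. The closest precedents are the aggregation of gains for special subgraphs in \cite{DK12}, and the recursive use of the two-system theorem described in \cite[Section~3]{JiangLiu}. Placing a function between a gain and an inverse gain goes back to \cite{JMW}. Paths are interpolated through sequences of points in \cite{DRW10,Kawan}.

\begin{proposition}\label{prop:exist}
If \eqref{eq:sgc} holds, then a smooth $\Omega$-path exists.
\end{proposition}

\begin{proof}
First we find $\tau_1,\dots,\tau_n\in\Kinf$ with $\chi_{ij}\circ\tau_j<\tau_i$ for all $i,j$. We use induction on $n\ge1$ and allow arbitrary $\chi_{ij}\in\K\cup\{0\}$, also for $i=j$. Testing \eqref{eq:sgc} on the last coordinate axis gives $\chi_{nn}<\id$. This settles the pair $i=j=n$ for any $\tau_n$, and with it the case $n=1$.

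For $n>1$, let $\tilde\Gamma$ be the operator with gains
\[
 \tilde\chi_{ij}:=\max\{\chi_{ij},\,\chi_{in}\circ\chi_{nj}\},\qquad i,j<n.
\]
If $\tilde\Gamma(v)\ge v$, then $w:=(v,\max_{j<n}\chi_{nj}(v_j))$ satisfies $\Gamma(w)\ge w$, so $v=0$. By induction there are $\tau_1,\dots,\tau_{n-1}\in\Kinf$ with $\tilde\chi_{ij}\circ\tau_j<\tau_i$, which settles the pairs $i,j<n$. Put
\[
 g:=\max_{j<n}\chi_{nj}\circ\tau_j,\qquad
 f:=\max\Big\{(\id+g)^{-1},\ \max_{i<n}\tau_i^{-1}\circ\chi_{in}\Big\}\in\Kinf .
\]
Since $g<\id+g$ and $\chi_{in}\circ g<\tau_i$ for $i<n$, we have $f\circ g<\id$. Thus $\tau_n:=(g+f^{-1})/2\in\Kinf$ satisfies $g<\tau_n$ and $f\circ\tau_n<\id$. These give the remaining inequalities $\chi_{nj}\circ\tau_j<\tau_n$ and $\chi_{in}\circ\tau_n<\tau_i$.

Next we smooth $\tau:=(\tau_1,\dots,\tau_n)$. On each interval $[2^m,2^{m+1}]$, $m\in\mathbb Z$, the map $\tau$ is uniformly continuous and the components of $\tau-\Gamma\circ\tau$ have a positive lower bound. Subdividing these intervals, we obtain an increasing sequence $(r_k)_{k\in\mathbb Z}$, with limits $0$ and $\infty$, such that $\Gamma(\tau(r_{k+1}))<\tau(r_k)$. Choose smooth $\sigma_i$ with $\sigma_i'>0$ and $\sigma_i(r_k)=\tau_i(r_k)$ for all $k$. (To get $\sigma_i'$, take by a partition of unity a smooth positive function whose integral over each $[r_k,r_{k+1}]$ is less than the increment of $\tau_i$, and make up each deficit with a bump supported in that interval.) With $\sigma_i(0):=0$ we have $\sigma_i\in\Kinf$, and for $r\in[r_k,r_{k+1}]$,
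\[
 \Gamma(\sigma(r))\le\Gamma(\tau(r_{k+1}))<\tau(r_k)\le\sigma(r).\qedhere
\]
\end{proof}

Propositions~\ref{prop:repar} and~\ref{prop:exist} together give the following.

\begin{corollary}\label{cor:sgt}
If every subsystem has a candidate ISS Lyapunov function and \eqref{eq:sgc} holds, then the interconnection has a candidate ISS Lyapunov function w.r.t.\ $\A$ of the form \eqref{eq:V}, with $\sigma$ a smooth $\Omega$-path.
\end{corollary}

\subsection{Example}\label{ssec:eg}

We show that neither $\bar\varphi$ nor \eqref{eq:zero} can be improved. Fix any gains $\chi_{ij},\chi_i$, any rates $\varphi_i,\alpha_i$ as in Section~\ref{sec:smg}, and any smooth $\Omega$-path $\sigma$. Consider
\begin{equation}\label{eq:eg}
 \dot x_i=-\sgn(x_i)\,\varphi_i(|x_i|),\qquad x_i^+=0,\qquad i=1,\dots,n,
\end{equation}
with $\cX_i=\R$, $\A_i=\{0\}$, $\cU=\{0\}$ and $\cC=\cD=\cX\times\cU$. The functions $V_i(x_i):=|x_i|$ satisfy \eqref{eq:sub-bnd}--\eqref{eq:sub-jump} with the given gains and rates. Let $e_i$ be the $i$-th unit vector and $r>0$. At $x=\sigma_i(r)e_i$ the flow direction is $y=-\varphi_i(\sigma_i(r))e_i$, so
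\[
 V(x)=r,\qquad \dot V(x;y)=-\varphi_i(\sigma_i(r))/\sigma_i'(r).
\]
As $u=0$ and $i$ is arbitrary, every flow rate $\varphi$ for $V$ satisfies $\varphi\le\bar\varphi$ on $(0,\infty)$. Since Definition~\ref{def:lya} requires $\varphi(r)\to0$ as $r\searrow0$, the function $V$ is a candidate ISS Lyapunov function for \eqref{eq:eg} only if \eqref{eq:zero} holds. So \eqref{eq:zero} is necessary and sufficient for the conclusion to hold for all systems with the given gains, rates and path.

Now take
\[
 n=2,\qquad \chi_{12}=\chi_{21}=\id/2,\qquad \varphi_i(s)=-\sqrt s,\qquad \sigma_1(r)=\sigma_2(r)=r^2.
\]
All hypotheses of \cite[Theorem~2]{MYL} hold, including \eqref{eq:sgc}. However, $\bar\varphi\equiv-1/2$, so $V(x)=\max_i\sqrt{|x_i|}$ is not a candidate ISS Lyapunov function. The rescaled function $V^2$ is one.

\section{Conclusion}\label{sec:sum}

The estimates of \cite[Theorem~2]{MYL} follow from the description \eqref{eq:box} of the sublevel sets and the definition of a derivative. For subsystems with candidate ISS Lyapunov functions whose gains satisfy \eqref{eq:sgc}, the whole construction has three elementary steps:
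\begin{enumerate}
\item Obtain a smooth $\Omega$-path from Proposition~\ref{prop:exist}, unless one is given.
\item If \eqref{eq:zero} fails, reparametrize the path by Proposition~\ref{prop:repar}.
\item Form $V$ and read off its gain and rates from Theorem~\ref{thm:main}.
\end{enumerate}
Section~\ref{ssec:eg} shows that the second step cannot be omitted in general.

\end{document}
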